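# A Second-Moment Proof of the log K Law for Anytime-Valid Testing over Kernel Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential two-sample test can hedge over $K$ kernels by averaging their betting wealths. The main theorem of Sreedhar & Li (2026) says that this test is anytime-valid, that it stops in expected time at most $(\log K+\log(1/\alpha)+C)/\mathrm{MMD}^2_{k^*}$, and that no test avoids the $\log K$ term. We give a short, complete proof. The difficult part is the lower bound, which we reduce to one Gaussian integral and one variance computation. It holds under the original hypotheses with the explicit constant $1/123$. We also treat their extension of the upper bound to general priors. That extension is false under the black-box hypothesis with which it is stated. Its conclusion follows from Jensen's inequality under a stronger growth condition, which we verify for the Shekhar–Ramdas betting rule.

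## 1. Introduction

An analyst comparing two data streams would like to stop as soon as they visibly differ, without losing control of false alarms. Testing by betting allows this: the analyst wagers against the null and rejects when the wealth reaches $1/\alpha$. Shekhar & Ramdas (2024) build such a test from a single kernel. Its speed depends on that kernel's maximum mean discrepancy (MMD).

Sreedhar & Li (2026), henceforth SL, average the wealth over a family of kernels. For $K$ kernels their main theorem has three parts. The test has level $\alpha$ (SL Theorem 3.2). Its expected stopping time is at most

$$\frac{\log K+\log(1/\alpha)+C}{\mathrm{MMD}^2_{k^*}},$$

where $k^*$ is the best kernel (SL Corollary 3.5). Finally, on an explicit family of $K$ alternatives with signal size $\delta$, every test needs expected time of order at least $(\log K+\log(1/\alpha))/\delta^2$ in the worst case (SL Theorem 4.2).

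The first two parts take a few lines each. For the third, SL convert the test to an e-process, invoke least-favorable priors and growth optimality, expand a Kullback–Leibler divergence, and estimate the Fourier spectra of the kernels. That argument also has a gap: their inequality (21) is an upper bound deduced from a lower bound on the same mixture.

**Truncate, then compute a variance.** A test with power $1/2$ and mean duration at most $T$ rejects by time $8T$ with probability at least $3/8$. At that fixed time, Cauchy–Schwarz forces the average of the $K$ likelihood ratios to have null variance at least of order $1/\alpha$. The alternatives are nearly orthogonal, so this variance is at most $3(e^{T\delta^2}-1)/K$. Comparing the two gives $\log K$ and $\log(1/\alpha)$ in one step. This is Ingster's classical second-moment method, applied after a standard truncation.

**Contributions.**

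- **A short proof of the main theorem** (Theorems 3.2, 3.3 and 4.2). All three parts are proved under SL's hypotheses in Appendix A. The first two proofs are the usual ones, also used by SL. The simplification is in the lower bound, which now uses no e-process duality, least-favorable prior, divergence expansion or kernel spectrum.
- **Tightness** (Proposition 4.3). We check directly that a kernel mixture attains the lower bound up to a constant.
- **General priors** (Section 3.3, Appendix B). SL Theorem 3.4 extends the upper bound to arbitrary priors. We show that it fails as stated, by an unbounded factor. We then prove its conclusion under a corrected hypothesis that the standard betting rules satisfy.

## 2. Preliminaries

**Two-sample setup.** The pairs $(X_t,Y_t)$ are i.i.d. with law $P\otimes Q$ and generate the filtration $(\mathcal F_t)$. The null hypothesis is $P=Q$. Logarithms are natural.

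**RKHS and MMD.** Let $k$ be a measurable positive-definite kernel with $k(x,x)\le B^2$. In its reproducing kernel Hilbert space put

$$D_t=\frac{k(X_t,\cdot)-k(Y_t,\cdot)}{2B},\qquad S_t=\sum_{s\le t}D_s,\qquad \mu=\mathbb E D_1 .$$

Then $\|D_t\|\le1$, and the squared MMD (Gretton et al., 2012) is

$$\mathrm{MMD}_k^2(P,Q)=\iint k\,d(P-Q)\,d(P-Q)=4B^2\|\mu\|^2 .$$

**Betting with one kernel.** A betting rule chooses $\mathcal F_{t-1}$-measurable elements $f_t$ with $\|f_t\|\le1$. Its wealth is

$$W_t^k=\prod_{s\le t}\bigl(1+\langle f_s,D_s\rangle\bigr),\qquad W_0^k=1. \tag{1}$$

This is the Shekhar–Ramdas process, with $f_t=\eta_tg_t$ the product of a betting fraction and a witness. Each factor lies in $[0,2]$.

**Two elementary facts.** The first is

$$\log(1+u)\ge u-u^2\qquad(|u|\le 1/2). \tag{2}$$

The second is Wald's identity. If $\xi_t=h(X_t,Y_t)$ with $h$ bounded, and $\sigma$ is a bounded stopping time, then $\mathbb E\sum_{t\le\sigma}\xi_t=\mathbb E\xi_1\,\mathbb E\sigma$. It holds because $\{\sigma\ge t\}$ is independent of $\xi_t$.

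## 3. The Aggregated Test

**Setup.** Let $\{k_\lambda:\lambda\in\Lambda\}$ be kernels with a common bound $B$, and let $\nu$ be a prior on $\Lambda$. Each kernel has a wealth $W_t^{(\lambda)}$ of the form (1), jointly measurable in $\lambda$ and the data. Write

$$m_\lambda=\mathrm{MMD}^2_{k_\lambda}(P,Q),\qquad \tau_\beta^{(\lambda)}=\inf\{t:W_t^{(\lambda)}\ge1/\beta\},$$

and let $\lambda^*$ maximize $m_\lambda$.

### 3.1. Construction and anytime validity

**Definition 3.1** (SL's mixture test). Set $W_t=\int W_t^{(\lambda)}\,d\nu(\lambda)$, and reject at time $\tau_\alpha=\inf\{t:W_t\ge1/\alpha\}$.

**Theorem 3.2** (Validity). *If $P=Q$, then $(W_t)$ is a nonnegative martingale with $W_0=1$, and $\mathbb P(\tau_\alpha<\infty)\le\alpha$ for every $\alpha\in(0,1)$. A point-mass prior gives the single-kernel test.*

An average of fair bets is a fair bet. The proof is in Appendix A.1.

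### 3.2. Stopping-time bound

SL take the single-kernel rate as a hypothesis:

$$\mathbb E\,\tau_\beta^{(\lambda)}\le\frac{\log(1/\beta)+C}{m_\lambda}\qquad\text{for all }\beta\in(0,1). \tag{H}$$

**Theorem 3.3** (Upper bound). *If $\lambda$ satisfies (H), $m_\lambda>0$ and $\nu(\{\lambda\})=p>0$, then*

$$\mathbb E\,\tau_\alpha\le\frac{\log(1/p)+\log(1/\alpha)+C}{m_\lambda}.$$

*In particular, the uniform prior on $K$ kernels gives $(\log K+\log(1/\alpha)+C)/m_{\lambda^*}$.*

The proof, in Appendix A.1, keeps one term of the mixture. It also covers priors supported on an $\epsilon$-net.

### 3.3. General priors

SL Theorem 3.4 concerns neighborhoods $B_r$ of $\lambda^*$ that have positive prior mass and on which $m_\lambda\ge(1-\omega(r))m_{\lambda^*}$, where $\omega(r)\to0$ as $r\to0$. It asserts that (H), with a uniform constant $C$, implies

$$\mathbb E\,\tau_\alpha\le\inf_{r:\,\omega(r)<1}\frac{\log(1/\alpha)+\log(1/\nu(B_r))+C}{(1-\omega(r))\,m_{\lambda^*}}. \tag{3}$$

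Their proof needs all the wealths in $B_r$ to be large at the same time. Hypothesis (H) allows them to peak at different times.

**Proposition 3.4** (Hitting times do not suffice). *For each integer $N\ge144$ there are $P,Q$ and $N$ wealth processes of the form (1), all with $m_\lambda=1/N$ and all satisfying (H) with $C=1$, whose uniform mixture has $\tau_{1/10}\ge\frac12N\log N$.*

Give this index set the discrete metric and take $\omega\equiv0$. The ball $B_r=\Lambda$ in (3) would then give $\mathbb E\tau_{1/10}\le N(1+\log10)$. So (3) does not follow from (H), even up to a constant factor. The construction is in Appendix B.1.

The remedy is to require the single-kernel rate at every stopping time:

$$m_\lambda\,\mathbb E\sigma\le\mathbb E\log W^{(\lambda)}_{\sigma-1}+C\qquad\text{for all bounded stopping times }\sigma\ge1. \tag{G}$$

Taking $\sigma=\tau_\beta^{(\lambda)}\wedge n$ and letting $n\to\infty$ shows that (G) implies (H) with the same $C$.

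**Theorem 3.5** (General-prior bound). *Let $A\subseteq\Lambda$ be measurable, with $\nu(A)>0$ and $m_A:=\inf_{\lambda\in A}m_\lambda>0$. If (G) holds on $A$ with a common constant $C$, then*

$$\mathbb E\,\tau_\alpha\le\frac{\log(1/\alpha)+\log(1/\nu(A))+C}{m_A}.$$

*In particular, (3) holds when (H) is replaced by (G).*

We average (G) over $A$ at the mixture's own stopping time and apply Jensen's inequality (Appendix B.2).

**Concrete rules.** We verify (G) for two kinds of rule.

1. The rule $f_t=S_{t-1}/(2t)$. This is half the Krichevsky–Trofimov bet of Orabona & Pál (2016).
2. Any rule $f_t=\eta_tg_t$ with $\|g_t\|\le1$ and $|\eta_t|\le1$ whose payoffs $v_t=\langle g_t,D_t\rangle$ obey the following regret bounds, with constants $R_1,R_2>0$, for all $t\ge1$ and $\eta\in[0,1/2]$:

$$\sum_{s\le t}v_s\ge\|S_t\|-R_1\sqrt t,\qquad \log W_t^k\ge\sum_{s\le t}\log(1+\eta v_s)-R_2(1+\log t). \tag{4}$$

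With absolute constants, the two inequalities in (4) are the standard guarantees of online gradient ascent (Zinkevich, 2003) and the online Newton step (Hazan et al., 2007; Cutkosky & Orabona, 2018). These are the learners used by Shekhar & Ramdas (2024).

Both (H) and (G) presuppose a normalization of the kernels. Multiplying $k$ and $B^2$ by a constant leaves the wealth of these rules unchanged but rescales $m_\lambda$. We make the normalization explicit.

**Proposition 3.6** (The growth condition holds). *Put $(a,b)=(1/4,1/4)$ for rule 1 and $(a,b)=(1/8,\,R_2+R_1^2/2)$ for rule 2. Scale the kernels so that $B^2=a/8$. If $m_\lambda>0$, then (G) holds with $C=\log2+b\log(b/m_\lambda)$.*

The proof applies Wald's identity to a pathwise wealth bound (Appendix B.3). Since $C$ decreases in $m_\lambda$, a common constant exists whenever $m_A>0$. For example, rule 1 at an arbitrary scale $B$ satisfies

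$$\mathbb E\,\tau_\alpha\le\frac{32B^2}{m_A}\left(\log\frac{2}{\alpha\,\nu(A)}+\frac14\log\frac{8B^2}{m_A}\right),$$

with no single-kernel rate assumed.

## 4. Lower Bound

### 4.1. Construction

We use SL's instance unchanged. Fix $K\ge2$, $\delta\in(0,1/4)$ and $\sigma_0>0$. Let $P=\mathcal N(0,1)$, and for $1\le j\le K$ define

$$dQ_j=(1+\delta\psi_j)\,dP,\qquad \psi_j(x)=\frac{1}{\sqrt{2\pi}}\sin(2^jx)\,e^{-x^2/(8\sigma_0^2)}.$$

Each $\psi_j$ is odd and bounded by $1$. Hence $\int\psi_j\,dP=0$ and $Q_j$ is a probability measure. The lower bound needs only one further property.

**Lemma 4.1** (Near-orthogonality). *The numbers $G_{ij}=\int\psi_i\psi_j\,dP$ satisfy $0\le G_{ij}\le2^{-|i-j|}/(4\pi)$.*

The integral has a closed form (Appendix A.2).

### 4.2. Lower bound

A sequential test is a stopping time $\tau$ together with an $\mathcal F_\tau$-measurable decision, made when $\tau<\infty$. It sees every pair in full. It may also use independent randomization, which we include in $\mathcal F_0$. Write $\mathbb P_0$ for the law under $(P,P)$ and $\mathbb P_j$ for the law under $(P,Q_j)$.

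**Theorem 4.2** (Lower bound). *Let $\alpha\in(0,1/4)$. Suppose a sequential test rejects with probability at most $\alpha$ under $\mathbb P_0$, and with probability at least $1/2$ under each of $\mathbb P_1,\dots,\mathbb P_K$. Then*

$$\max_{1\le j\le K}\mathbb E_j\tau\ \ge\ \frac{\log K+\log(1/\alpha)}{123\,\delta^2}.$$

*Proof idea (full proof in Appendix A.2).* Let $T$ be the left side, and let $L$ be the average of the $K$ likelihood ratios at time $n=\lfloor8T\rfloor$. Then

$$\frac1{64\alpha}\ \le\ \operatorname{Var}_0L\ \le\ \frac3K\left(e^{n\delta^2/(4\pi)}-1\right).$$

The first inequality comes from Markov and Cauchy–Schwarz, and the second from Lemma 4.1.

To compare this with the upper bound, fix $\rho>0$ and take SL's kernels

$$k_j(x,y)=\cos\bigl(2^j(x-y)\bigr)\,e^{-\rho^2(x-y)^2/2}.$$

**Proposition 4.3** (Tightness). *There is $\kappa>0$, depending only on $\rho$ and $\sigma_0$, such that for every $j$,*

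$$\kappa\delta^2\le\mathrm{MMD}^2_{k_j}(P,Q_j)\le\max_i\mathrm{MMD}^2_{k_i}(P,Q_j)\le\delta^2.$$

*Moreover, for suitable constant bets, the uniform mixture over $k_1,\dots,k_K$ has $\max_j\mathbb E_j\tau_\alpha\le16\log(2K/\alpha)/(\kappa\delta^2)$.*

The proof is in Appendix A.3. The minimax expected stopping time on this instance is therefore of order $\log(K/\alpha)/\mathrm{MMD}^2_{k^*}$, uniformly in $K$, $\alpha$ and $\delta$.

## 5. Related Work

**Sequential kernel testing.** The single-kernel test is due to Shekhar & Ramdas (2024). The aggregated test, the hard instance and the main theorem are SL's, building on the method of mixtures (Robbins, 1970). We know of no proof of their lower bound other than the argument they give. Ramdas (2026) mixes over countably many kernels with different payoffs and obtains asymptotically optimal wealth growth.

**Lower bounds.** Bounding the second moment of a mixture likelihood ratio is the standard fixed-sample technique of Ingster (see Ingster & Suslina, 2003; Baraud, 2002). Choi et al. (2026) review the mixture approach to lower bounds for kernel two-sample testing. Truncating a stopping time by Markov's inequality is also standard, and appears for example in Mannor & Tsitsiklis (2004). Our observation is that these two devices and Lemma 4.1 prove SL's bound in full.

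Wald's (1945) two-point inequality gives only the $\log(1/\alpha)$ term. Fellouris & Tartakovsky (2012) obtain much finer minimax expansions for finitely many alternatives as $\alpha\to0$, using Bayes rules and nonlinear renewal theory. Theorem 4.2 holds for every $K$ and every $\alpha<1/4$.

**From regret to stopping times.** The Jensen step in Theorem 3.5 is the usual one for exponential weights (Cesa-Bianchi & Lugosi, 2006). Deriving rejection times from regret bounds is established practice (Shekhar & Ramdas, 2024; Chen & Wang, 2025; Waudby-Smith et al., 2025). The pathwise bounds behind Proposition 3.6 are variants of known ones: see Orabona & Pál (2016) for rule 1, and Shekhar & Ramdas (2024) and Zhao (2026) for rule 2.

## 6. Discussion

The $\log K$ cost arises because averaging $K$ nearly uncorrelated likelihood ratios divides their variance by about $K$. Kernels enter only when $\delta^2$ is translated into MMD. For finite families, SL's theorem holds as they state it. For general priors, their black-box hypothesis has to be strengthened, and (G) is a sufficient replacement. We have not optimized constants, and we do not address SL's confidence sequences or experiments.

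## A. Deferred Proofs: The Main Theorem

### A.1. Proofs of Theorems 3.2 and 3.3

**Validity.** If $P=Q$, then $\mathbb E[\langle f_t,D_t\rangle\mid\mathcal F_{t-1}]=0$. So each $W^{(\lambda)}$ is a nonnegative martingale, and by Tonelli so is $W$. Therefore

$$1=\mathbb E W_{\tau_\alpha\wedge n}\ge\mathbb P(\tau_\alpha\le n)/\alpha.$$

Let $n\to\infty$. The point-mass claim is immediate from the definition. □

**Upper bound.** Since $W_t\ge pW_t^{(\lambda)}$, we have $\tau_\alpha\le\tau^{(\lambda)}_{\alpha p}$. Apply (H) with $\beta=\alpha p$. □

### A.2. Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Define $s\in(0,1)$ by $s^{-2}=1+1/(2\sigma_0^2)$. The measure $e^{-x^2/(4\sigma_0^2)}dP(x)$ is $s$ times the law $\mathcal N(0,s^2)$. The identity $2\sin u\sin v=\cos(u-v)-\cos(u+v)$ and the Gaussian characteristic function give

$$4\pi G_{ij}=s\,e^{-s^2(2^i-2^j)^2/2}-s\,e^{-s^2(2^i+2^j)^2/2}\ \ge0 .$$

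For $i=j$ this is at most $1$. For $i\ne j$, put $d=|2^i-2^j|$, so that $d\ge2(2^{|i-j|}-1)\ge2^{|i-j|}$. Since $ue^{-u^2/2}\le1$ for $u\ge0$,

$$4\pi G_{ij}\le s\,e^{-s^2d^2/2}\le1/d\le2^{-|i-j|}. \qquad\square$$

**Proof of Theorem 4.2.** We may assume that $T=\max_j\mathbb E_j\tau$ is finite. Put $n=\lfloor8T\rfloor$, and let $E\in\mathcal F_n$ be the event that the test has rejected by time $n$. Markov's inequality gives $\mathbb P_j(\tau>n)\le T/(n+1)\le1/8$. Hence

$$\mathbb P_j(E)\ge\tfrac38\quad(1\le j\le K),\qquad \mathbb P_0(E)\le\alpha<\tfrac14 .$$

On $\mathcal F_n$, the density of $K^{-1}\sum_{j=1}^K\mathbb P_j$ with respect to $\mathbb P_0$ is

$$L=\frac1K\sum_{j=1}^K\prod_{t=1}^n\bigl(1+\delta\psi_j(Y_t)\bigr).$$

Since $\mathbb E_0L=1$, Cauchy–Schwarz gives

$$\frac18\le\mathbb E_0\bigl[(L-1)\mathbf 1_E\bigr]\le\sqrt{\alpha\operatorname{Var}_0L}. \tag{5}$$

Put $x=n\delta^2/(4\pi)$. Then

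$$\begin{aligned}
\operatorname{Var}_0L&=\frac1{K^2}\sum_{i,j}\bigl[(1+\delta^2G_{ij})^n-1\bigr] &&\text{(independence, and }\textstyle\int\psi_j\,dP=0)\\
&\le\frac1{K^2}\sum_{i,j}\bigl[\exp(2^{-|i-j|}x)-1\bigr] &&\text{(Lemma 4.1)}\\
&\le\frac{e^x-1}{K^2}\sum_{i,j}2^{-|i-j|} &&\text{(convexity of the exponential)}\\
&\le\frac{3(e^x-1)}K .
\end{aligned}$$

Together with (5), this gives $e^x\ge1+K/(192\alpha)$. By Bernoulli's inequality, $e^{192x}\ge1+K/\alpha$. Therefore

$$\log(K/\alpha)\le192x\le\frac{384}{\pi}\,\delta^2T\le123\,\delta^2T. \qquad\square$$

### A.3. Proof of Proposition 4.3

**Size of the MMD.** For independent $X,X'\sim P$,

$$\mathrm{MMD}^2_{k_i}(P,Q_j)=\delta^2\,\mathbb E\bigl[k_i(X,X')\psi_j(X)\psi_j(X')\bigr]\le\delta^2 .$$

Now take $i=j$ and write $\gamma(x,y)=e^{-\rho^2(x-y)^2/2}$. Then

$$k_j(x,y)=\gamma(x,y)\cos(2^jx)\cos(2^jy)+\gamma(x,y)\sin(2^jx)\sin(2^jy).$$

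Both summands are positive-semidefinite kernels, so the first contributes a nonnegative amount to the expectation. The second contributes

$$\iint\sin^2(2^jx)\sin^2(2^jy)\,w(x,y)\,dx\,dy,$$

where $w$ is positive, continuous, and depends only on $\rho$ and $\sigma_0$. Restrict the integral to $[0,\pi]^2$ and use $\int_0^\pi\sin^2(2^jx)\,dx=\pi/2$. This gives the lower bound with $\kappa=(\pi^2/4)\min_{[0,\pi]^2}w$.

**Attainment.** Here $B=1$. Let $\mu_j$ be the mean of $D_1$ for kernel $k_j$ under $\mathbb P_j$, and let that kernel always bet $\mu_j/2$. Under $\mathbb P_j$, the process $\log W_t^{(j)}$ is a random walk with bounded steps. By (2), its drift is at least $\|\mu_j\|^2/4\ge\kappa\delta^2/16$.

At $\sigma=\tau_\alpha\wedge n$ we have $W_\sigma^{(j)}\le KW_\sigma\le2KW_{\sigma-1}\le2K/\alpha$. Wald's identity gives $(\kappa\delta^2/16)\,\mathbb E_j\sigma\le\log(2K/\alpha)$. Let $n\to\infty$. □

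## B. Deferred Proofs: General Priors

### B.1. Proof of Proposition 3.4

**Construction.** Put $\Delta=N^{-1/2}\le1/12$ and $\Lambda=\{0,\dots,N-1\}$. Let every $k_\lambda$ be the Gaussian kernel $e^{-(x-y)^2/2}$, with $B=1$. Let $P$ and $Q$ be point masses, spaced so that their MMD is $\Delta$.

Then $D_t=\mu$ and $\|\mu\|=\Delta/2$. A deterministic bet can therefore realize any factor in $[1-\Delta/2,\,1+\Delta/2]$. This interval contains $e^u$ whenever $|u|\le\Delta/3$. Since $\Delta^2+\Delta/4\le\Delta/3$, we can choose the bets so that

$$\log W_t^{(\lambda)}=\frac tN-\frac\Delta4\operatorname{dist}\bigl(t,\ \{0\}\cup(\lambda+N\mathbb Z)\bigr).$$

**Each component satisfies (H).** The wealth equals $e^{t/N}$ at every nonnegative $t\in\lambda+N\mathbb Z$. Hence $\tau_\beta^{(\lambda)}\le N\log(1/\beta)+N$, which is (H) with $C=1$.

**The mixture is slow.** The sets $\lambda+N\mathbb Z$ partition $\mathbb Z$, and $\sum_{s\in\mathbb Z}e^{-\Delta|s|/4}\le1+8/\Delta\le9/\Delta$. Therefore

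$$W_t\le e^{t/N}\Bigl(e^{-\Delta t/4}+\frac1N\sum_{s\in\mathbb Z}e^{-\Delta|t-s|/4}\Bigr)\le1+9\Delta e^{t/N}.$$

So $W_t\ge10$ forces $e^{t/N}\ge\sqrt N$, that is, $t\ge\frac12N\log N$. □

### B.2. Proof of Theorem 3.5

Let $\nu_A$ be $\nu$ conditioned on $A$. Put $\sigma=\tau_\alpha\wedge n$ with $n\ge1$, so that $W_{\sigma-1}<1/\alpha$. Average (G) over $\nu_A$ and apply Jensen's inequality:

$$m_A\,\mathbb E\sigma-C\ \le\ \mathbb E\int\log W^{(\lambda)}_{\sigma-1}\,d\nu_A(\lambda)\ \le\ \mathbb E\log\frac{W_{\sigma-1}}{\nu(A)}\ \le\ \log\frac1{\alpha\,\nu(A)}.$$

The two integrals may be exchanged because $\log W^{(\lambda)}_{\sigma-1}\le n\log2$. Let $n\to\infty$. For (3), take $A=B_r$ and then the infimum over $r$. □

### B.3. Proof of Proposition 3.6

Fix $k=k_\lambda$ and write $m=m_\lambda$. We first show that both rules satisfy, on every path,

$$\log W_t^k\ge a\,\frac{\|S_t\|^2}{t}-b(1+\log t)\qquad(t\ge1). \tag{6}$$

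**Rule 1.** Put $\Phi_t=\|S_t\|^2/(4t)$ and $\Phi_0=0$. We have $\|S_{t-1}\|^2/(4t)+\|f_t\|^2\le\Phi_{t-1}$. For $t\ge2$ this follows from $1/t+1/t^2\le1/(t-1)$, and for $t=1$ both sides vanish. Expand $\|S_{t-1}+D_t\|^2$, and then use (2) with $\|f_t\|\le1/2$:

$$\Phi_t-\Phi_{t-1}\le\langle f_t,D_t\rangle-\|f_t\|^2+\frac1{4t}\le\log\bigl(1+\langle f_t,D_t\rangle\bigr)+\frac1{4t}.$$

Summing over $t$ gives (6).

**Rule 2.** Put $z=\|S_t\|/\sqrt t$, and take $\eta=\|S_t\|/(2t)\le1/2$ in (4). By (2) and $|v_s|\le1$,

$$\log W_t^k+R_2(1+\log t)\ge\eta\sqrt t\,(z-R_1)-\eta^2t=\frac{z^2}4-\frac{R_1z}2\ge\frac{z^2}8-\frac{R_1^2}2 .$$

This gives (6).

**From (6) to (G).** Expanding $\|S_t-t\mu\|^2\ge0$, and using $1+\log u\le u$ at $u=mt/b$, we get

$$\frac{\|S_t\|^2}t\ge2\langle S_t,\mu\rangle-t\|\mu\|^2,\qquad b(1+\log t)\le mt+b\log\frac bm .$$

Insert both bounds in (6) at $t=\sigma$. Wald's identity gives $\mathbb E\langle S_\sigma,\mu\rangle=\|\mu\|^2\,\mathbb E\sigma$, and the normalization $B^2=a/8$ gives $a\|\mu\|^2=2m$. Hence

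$$\mathbb E\log W_\sigma^k\ge m\,\mathbb E\sigma-b\log(b/m).$$

Finally $W_\sigma^k\le2W_{\sigma-1}^k$, which gives (G) with $C=\log2+b\log(b/m)$. □
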